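# ON THE EXACT ASYMPTOTIC ERROR OF TRUNCATED ORTHOGONAL SERIES REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded regression function $f$ is estimated from observations $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$, by truncating the least squares fit on $N$ given functions. The design is random and the errors have finite variance $\sigma^2$. The known upper bounds on the generalization error are replaced by an asymptotic equality: the error is the squared empirical bias, plus $\sigma^2N/n$, plus terms of lower order. This holds whenever the expected sum of squared leverages is $o(N)$, and that condition cannot be weakened. For the trigonometric and Legendre systems in any dimension, it is satisfied for every almost everywhere positive design density as soon as $N/n\to0$. An almost sure version is also proved.

2020 *Mathematics Subject Classification*: 62G08, 62G20.

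*Key words and phrases*: truncated least squares, orthogonal series, leverage, exact asymptotics, almost sure convergence rate.

## 1. Introduction

Consider the model $Y_i=f(X_i)+\eta_i$, where $|f|\le L$ for some $L>0$ and $X,X_1,X_2,\dots$ are i.i.d. with an unknown distribution $\mu$. The errors $\eta_i$ are i.i.d., independent of the design, and have mean zero and variance $\sigma^2<\infty$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for the euclidean norm, and put $\|g\|_n^2=n^{-1}\sum_{i\le n}g(X_i)^2$ and $\eta=(\eta_1,\dots,\eta_n)^T$.

Given real measurable functions $e_1,e_2,\dots$, let $F_N=\operatorname{span}\{e_1,\dots,e_N\}$. For $N=N(n)\le n$ and $B=B_n>0$ define

$$\widehat f_n=\arg\min_{g\in F_N}\sum_{i=1}^n(Y_i-g(X_i))^2,\qquad \bar f_n=T_B\widehat f_n,\tag{1}$$

where $T_By=\max(-B,\min(y,B))$. We suppose that the matrix $(e_k(X_i))_{i\le n,k\le N}$ has rank $N$ almost surely. This is automatic in the setting of Popiński [13], where $\mu$ has a density $\varrho$ on $[a,b]^d$ and the $e_k$ are tensor products of analytic orthonormal functions.

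Our subject is the *generalization error* $\|f-\bar f_n\|^2$. Let $f_n^0$ be the least squares fit to the noiseless values $f(X_i)$, and put

$$A_N=\inf_{g\in F_N}\|f-g\|^2,\qquad \widehat A_n=\|f-f_n^0\|_n^2,\qquad \bar A_n=\|f-T_Bf_n^0\|_n^2 .$$

For $B\ge L$ and any $g_N\in F_N$ we have

$$\bar A_n\le\widehat A_n\le\|f-g_N\|_\infty^2,\qquad E\widehat A_n\le A_N.\tag{2}$$

Theorem 3.1 of [13] assumes that $\|f-g_N\|_\infty\to0$, $N\to\infty$, $B_n\to\infty$ and $NB_n^4\ln n/n^{1-2\beta}\to0$, where $0<\beta<1/2$. It states that

$$\|f-\bar f_n\|^2=O_p\big(\|f-g_N\|_\infty^2+\sigma^2N/n+n^{-\beta}\big).\tag{3}$$

For an arbitrary design and $B=L$, Györfi, Kohler, Krzyżak and Walk [8, Theorem 11.3] bounded the expected error by $8A_N+C\max(\sigma^2,L^2)N(1+\ln n)/n$. The best distribution-free bound known to us is that of Mourtada, Vaškevičius and Zhivotovskiy [11, Theorem 1]: if $E(Y_1^2\mid X_1)\le B^2$, then

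$$E\|f-\bar f_n\|^2\le A_N+8B^2N/(n+1).\tag{4}$$

This settles the worst-case order of the expected error. Its second term, however, is governed by the truncation level rather than by the noise.

Sharper statements have required stability of the untruncated fit. Cohen, Davenport and Leviatan [6, Theorem 3] obtain the variance term $8\sigma^2N/n$ when the sum of squares of an $L^2(\mu)$-orthonormal basis of $F_N$ is uniformly at most $cn/\ln n$. A similar condition is used in [3]. For Legendre polynomials and the uniform density on $[-1,1]$, it already forces $N=O(\sqrt{n/\ln n})$. Saumard [15], [16] found the error exactly to first order for bounded data, when the fit is consistent in the supremum norm and for the Fourier system with uniform design.

In this work we prove that

$$\|f-\bar f_n\|^2=\bar A_n+\sigma^2\frac Nn+o_p\Big(A_N+\frac Nn\Big).\tag{5}$$

Thus, for $\sigma>0$, the third term in (3) disappears, the implied constant becomes $1+o_p(1)$, and the variance term is also attained from below. The hypothesis involves only the diagonal of the hat matrix $H_n$ of the fit (1), through the number

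$$D_n=E\sum_{i=1}^n(H_n)_{ii}^2,\qquad N^2/n\le D_n\le N.$$

For constant $B\ge2L$ and $N\to\infty$, the condition $D_n=o(N)$ is sufficient for (5) (Theorem 3.1). It is also necessary if (5) is to hold for all such $f$, $B$ and error laws (Theorem 3.2). For the trigonometric and Legendre systems with any density that is positive almost everywhere, it is equivalent to $N/n\to0$. No lower bound, upper bound or regularity is required of the density.

Section 2 contains the results on leverages and the uniform inequality on which the proofs rest. Convergence in probability is treated in Section 3 and almost sure convergence in Section 4. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Some results on leverages and empirical norms

We shall use three standard inequalities.

**Lemma 2.1** ([5, Theorems 6.6 and 6.10], [14, Theorem 1.1]).

(a) *Let $S$ be a bounded function of independent variables $X_1,\dots,X_k$, and let $S^{(i)}$ be a bounded function of all of them except $X_i$. Put $\psi(\lambda)=\ln Ee^{\lambda S}$ and $\phi(y)=e^y-y-1$. Then*

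$$(\lambda\psi'(\lambda)-\psi(\lambda))\,Ee^{\lambda S}\le\sum_iE\big[e^{\lambda S}\phi(-\lambda(S-S^{(i)}))\big].$$

(b) *Let $\xi$ have independent coordinates in $[-\tau,\tau]$, and let $\Phi$ be convex and $1$-Lipschitz. Then $P\{\Phi(\xi)>E\Phi(\xi)+\tau\sqrt{8t}\}\le e^{-t}$ for $t>0$.*

(c) *If, moreover, the coordinates have mean zero and variance $\omega^2$, and $H$ is an orthogonal projection of rank $N$, then $\big||H\xi|^2-\omega^2N\big|\le C\tau^2(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$.*

In the rest of this section $F$ is any finite-dimensional space of measurable functions, and no rank condition is imposed.

**Definition 2.1.** Let $H_k$ be the orthogonal projection of $\mathbb R^k$ onto $\{(u(X_1),\dots,u(X_k)):u\in F\}$. Its diagonal entries are the *leverages*. Put $S_k=\sum_i(H_k)_{ii}^2$, $D_k=D_k(F)=ES_k$, and

$$\ell_k(x)=\sup\Big\{u(x)^2:u\in F,\ \sum_{i\le k}u(X_i)^2\le1\Big\},\qquad h_k=\frac{\ell_k}{1+\ell_k},$$

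with $h_k=1$ where $\ell_k=\infty$.

Clearly $h_k$ is nonincreasing in $k$, and $\min(1,\ell_k)\le2h_k$. Let $\varphi(x)$ be the vector of values of a basis of $F$, and let $G=\sum_{i\le k}\varphi(X_i)\varphi(X_i)^T$. Put $z(x)=(G^+)^{1/2}\varphi(x)$, where $G^+$ is the pseudoinverse. Then $\ell_k(x)<\infty$ exactly when $\varphi(x)$ lies in the range of $G$. At such points, for $u=\langle c,\varphi\rangle$,

$$\ell_k(x)=|z(x)|^2,\qquad u(x)=\langle G^{1/2}c,z(x)\rangle,\qquad |G^{1/2}c|^2=\sum_{i\le k}u(X_i)^2.\tag{6}$$

The $i$th diagonal entry of an orthogonal projection is the supremum of $y_i^2/|y|^2$ over its range. Hence $(H_k)_{kk}=h_{k-1}(X_k)$, and by symmetry

$$kEh_{k-1}(X)=E\operatorname{Tr}H_k\le\dim F,\qquad kEh_{k-1}(X)^2=D_k.\tag{7}$$

Leverages enter the leave-one-out bounds of [7] and [11] through the first of these identities. We need concentration for their squares. The use of a forward and a reverse martingale in part (c) below follows Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].

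**Lemma 2.2.**

(a) *$D_{k-1}\le(1+8/k)D_k$ for $k\ge2$.*

(b) *$E\exp(S_k/8)\le\exp(D_k/4)$ for $k\ge1$.*

(c) *If $n\ge4$, $k\ge\lfloor n/2\rfloor$ and $t>0$, then $\int h_k^2\,d\mu\le C(D_n+t)/n$ with probability at least $1-3e^{-t}$.*

*Proof.* Write $H=H_k$, $p_i=H_{ii}$ and $S=S_k$. Let $S^{(i)}$ be the sum of squared leverages after $X_i$ is deleted. We can write $H_{ij}=\langle y_i,y_j\rangle$ with $\sum_jy_jy_j^T=I$. If $p_i<1$, inverting $I-y_iy_i^T$ shows that the deletion increases $p_j$, $j\ne i$, by $\delta_{ij}=H_{ij}^2/(1-p_i)$. If $p_i=1$, then $y_i$ is orthogonal to the other $y_j$, and the increase is $\delta_{ij}=0$.

Since $\sum_{j\ne i}H_{ij}^2=p_i(1-p_i)$, in both cases $\sum_{j\ne i}\delta_{ij}\le p_i$. From

$$S^{(i)}-S=-p_i^2+\sum_{j\ne i}(2p_j\delta_{ij}+\delta_{ij}^2)$$

we therefore obtain

$$-p_i^2\le S^{(i)}-S\le2\sum_{j\ne i}p_j\delta_{ij}\le2p_i.\tag{8}$$

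(a) In $\sum_i(S^{(i)}-S)$, the indices with $p_i\le1/2$ contribute at most $4\sum_{i,j}p_jH_{ij}^2=4S$. The others also contribute at most $4S$, because $2p_i\le4p_i^2$ for them. Taking expectations gives $k(D_{k-1}-D_k)\le8D_k$.

(b) By (8), $|S-S^{(i)}|\le2$ and $\sum_i(S-S^{(i)})^2\le4S$. As $\phi(y)\le y^2$ for $|y|\le1$, Lemma 2.1(a) gives $\lambda\psi'-\psi\le4\lambda^2\psi'$ for $0<\lambda\le1/8$. This means $(\psi/\lambda)'\le4\psi'$, whence $\psi(\lambda)/\lambda\le D_k+4\psi(\lambda)$. Take $\lambda=1/8$.

(c) Let $m=\lfloor n/4\rfloor$, so that $m\ge n/7$ and $k\ge2m$. Put

$$Z_j=h_{j-1}(X_j)^2,\qquad Z=\sum_{j=m+1}^{2m}Z_j,\qquad \bar S=\frac1m\sum_{j=m+1}^{2m}S_j .$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $E(e^{-Z_j}\mid X_1,\dots,X_{j-1})\le\exp(-\frac12\int h_{j-1}^2d\mu)$. Successive conditioning and monotonicity of $h_j$ give

$$E\exp\Big(\frac m2\int h_{2m}^2\,d\mu-Z\Big)\le1.$$

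Next let $\mathcal G_j$ be generated by the functions of $X_1,\dots,X_{2m}$ that are symmetric in their first $j$ arguments. These $\sigma$-fields decrease with $j$. The variable $Z_j$ is $\mathcal G_{j-1}$-measurable, $S_j$ is $\mathcal G_j$-measurable, and $E(Z_j\mid\mathcal G_j)=S_j/j$. Since $e^y\le1+2y$ on $[0,1]$, conditioning in the order $j=m+1,\dots,2m$ gives

$$E\exp(Z-2\bar S)\le1.$$

Finally, (a) implies $D_j\le(n/j)^8D_n\le7^8D_n$ for $m\le j\le n$. By (b) and convexity, $E\exp(\bar S/8)\le\exp(CD_n)$. Three applications of Markov's inequality now show that, with probability at least $1-3e^{-t}$,

$$\frac m2\int h_{2m}^2\,d\mu\le Z+t\le2\bar S+2t\le C(D_n+t).\qquad\blacksquare$$

**Definition 2.2.** A *truncated square of scale $M>0$* is a function $\chi(y)=(\max(-M_1,\min(y,M_2)))^2$ with $M_1,M_2\in[M,3M]$.

**Lemma 2.3.** *Let $\chi$ be such a function, let $0<\varepsilon\le1$, and put $\tilde y=y\mathbf 1\{|y|\le M/2\}$. For all real $y$ and $\zeta$,*

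$$|\chi(y+\zeta)-\chi(y)-2\tilde y\zeta-\zeta^2|\le\varepsilon\chi(y)+C\varepsilon^{-3}M^{-2}\zeta^4 .$$

*Proof.* By scaling take $M=1$. Then $0\le\chi\le9$ and $\chi$ is $6$-Lipschitz. If $|\zeta|>1/2$, the left side is at most $9+|\zeta|+\zeta^2\le C\zeta^4$. If $|\zeta|\le1/2$ and $|y|\le1/2$, it vanishes. In the remaining case $\chi(y)\ge1/4$, and the left side is at most $7|\zeta|\le\varepsilon/4+C\varepsilon^{-3}\zeta^4$. ∎

The next lemma is our main tool. Its remainder contains $D_n(F)$, and the dimension of $F$ does not occur in it. The proof uses Gaussian smoothing and a change of measure, as in Audibert and Catoni [2] and Oliveira [12]. Each half of the sample supplies the reference measure for the other, as in [9]. We subtract the first-order effect of the smoothing beforehand, so that only squared leverages remain.

**Lemma 2.4.** *Let $\chi(x,\cdot)$ be a truncated square of scale $M$ depending measurably on $x$, and put $\chi_u(x)=\chi(x,u(x))$. Let $n\ge4$, $0<\varepsilon\le1$ and $t\ge1$. With probability at least $1-e^{-t}$, for all $u\in F$,*

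$$\Big|\int\chi_u\,d\mu-\frac1n\sum_{i=1}^n\chi_u(X_i)\Big|\le\varepsilon\|u\|_n^2+\frac{CM^2}{\varepsilon^7}\cdot\frac{D_n(F)+t}n .$$

*Proof.* Take $M=1$ and put $\lambda=\varepsilon/150$. Split $\{1,\dots,n\}$ into sets $I$ and $J$, each of size at least $\lfloor n/2\rfloor$. Condition on $(X_i)_{i\in I}$ and construct $G,z,\ell,h$ from these points. For $\theta\in\mathbb R^{\dim F}$ define

$$v(x)=\min(1,\ell(x)/\lambda^2),\qquad W(\theta,x)=\mathbf 1\{\ell(x)\le\lambda^2\}\big[\chi(x,\langle\theta,z(x)\rangle/\lambda)-v(x)\big].$$

We have $|\lambda W|\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence for each $\theta$ the variables

$$\Xi_\pm(\theta)=\pm\lambda\sum_{j\in J}\Big(W(\theta,X_j)-\int W(\theta,\cdot)\,d\mu\Big)-\lambda^2|J|\int W(\theta,\cdot)^2d\mu$$

satisfy $Ee^{\Xi_\pm(\theta)}\le1$.

Let $\pi_\vartheta$ be the normal law with mean $\vartheta$ and identity covariance. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-t}$ both integrals $\int e^{\Xi_\pm}d\pi_0$ are at most $e^t$. On this event, Jensen's inequality applied under $\pi_\vartheta$ to $\Xi_\pm-\ln(d\pi_\vartheta/d\pi_0)$ gives

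$$\int\Xi_\pm\,d\pi_\vartheta\le t+|\vartheta|^2/2\qquad\text{for every }\vartheta .$$

For $u=\langle c,\varphi\rangle$ choose $\vartheta=\lambda G^{1/2}c$, and denote averages over $\pi_\vartheta$ by a bar. By (6),

$$\Big|\sum_{j\in J}\Big(\overline W(X_j)-\int\overline W\,d\mu\Big)\Big|\le\lambda|J|\int\overline{W^2}\,d\mu+\frac\lambda2\sum_{i\in I}u(X_i)^2+\frac t\lambda.\tag{9}$$

We claim that, pointwise,

$$|\overline W-\chi_u|\le\lambda\chi_u+C\lambda^{-3}v^2,\qquad\overline{W^2}\le72\chi_u+25v^2.\tag{10}$$

Where $\ell>\lambda^2$ this is clear, since there $W=0$, $v=1$ and $\chi_u\le9$. Elsewhere (6) shows that, under $\pi_\vartheta$,

$$W=\chi(x,u(x)+\zeta)-v(x),\qquad \zeta\sim N(0,v(x)).$$

The first bound follows by averaging Lemma 2.3, with $\lambda$ in place of $\varepsilon$. For the second, $\sqrt{\chi(x,\cdot)}$ is $1$-Lipschitz, so

$$W^2\le(2\chi_u+2\zeta^2)^2+v^2\le72\chi_u+8\zeta^4+v^2,$$

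and $E\zeta^4=3v^2$. This proves (10).

Since $v\le2h/\lambda^2$, Lemma 2.2(c) gives $n\int v^2d\mu\le C\lambda^{-4}(D_n+t)$ outside an event of probability $3e^{-t}$. The inequality $e^y\le1+2y$ on $[0,1]$ and Markov's inequality give $\sum_{j\in J}v(X_j)^2\le2n\int v^2d\mu+t$ outside an event of probability $e^{-t}$.

Insert these bounds and (10) into (9). Repeat the argument with $I$ and $J$ interchanged, and add the results. If $\Delta(u)$ denotes the left side of the assertion, then with probability at least $1-12e^{-t}$, for all $u$,

$$\Delta(u)\le73\lambda\int\chi_u\,d\mu+\frac\lambda n\sum_{i=1}^n\chi_u(X_i)+\frac\lambda2\|u\|_n^2+\frac{C(D_n+t)}{\lambda^7n}.$$

As $\chi_u\le u^2$, the first three terms total at most $73\lambda\Delta(u)+75\lambda\|u\|_n^2$. Since $73\lambda<1/2$ and $150\lambda=\varepsilon$, the stated inequality follows. Replacing $t$ by $4t$ gives the stated probability. ∎

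It remains to estimate $D_n$ for concrete systems. A related use of rank-one updates for expected resolvents appears in [10]. The last step of the proof is Berezin's convexity argument [4].

**Lemma 2.5.** *Let $d\mu=w\,d\nu$, where $\nu$ is a probability measure. Suppose that $F$ has an $L^2(\nu)$-orthonormal basis $\varphi$ with $|\varphi(x)|^2\le K$ for all $x$. Then*

$$D_n\le3K\int\frac{K}{K+nw/2}\,d\nu .$$

*Proof.* Put $x_i=\varphi(X_i)$, $G=\sum_{i\le n}x_ix_i^T$, $Q=(G+KI)^{-1}$ and $q_i=x_i^TQx_i$. The leverages $p_i=x_i^TG^+x_i$ satisfy $q_i\le p_i\le1$. Moreover,

$$\sum_i(p_i-q_i)\le\dim F-\operatorname{Tr}GQ=K\operatorname{Tr}Q,\qquad\sum_iq_i^2\le K\operatorname{Tr}GQ^2\le K\operatorname{Tr}Q.$$

Since $p_i^2\le q_i^2+2(p_i-q_i)$, we get $S_n\le3K\operatorname{Tr}Q$.

Let $\Sigma=Ex_1x_1^T$. For a fixed matrix $A\succeq KI$ we have $x_1^TA^{-1}x_1\le1$. The Sherman–Morrison formula and convexity of $A\mapsto\operatorname{Tr}A^{-1}$ therefore give

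$$E\operatorname{Tr}(A+x_1x_1^T)^{-1}\le\operatorname{Tr}A^{-1}-\tfrac12\operatorname{Tr}A^{-2}\Sigma\le\operatorname{Tr}(A+\Sigma/2)^{-1}.$$

Replacing the summands of $G$ one at a time, we obtain $E\operatorname{Tr}Q\le\operatorname{Tr}(KI+n\Sigma/2)^{-1}$.

Rotate the basis so that $\Sigma$ is diagonal, which does not change $|\varphi|^2$. The eigenvalues of $\Sigma$ are then $\int w\varphi_j^2\,d\nu$. Jensen's inequality for the probability measures $\varphi_j^2\,d\nu$ bounds the last trace by $\int|\varphi|^2(K+nw/2)^{-1}d\nu$. ∎

## 3. Weak asymptotics of the generalization error

From now on $H_n$ and $D_n$ refer to $F=F_N$. We first compare the generalization error with the error at the design points. This comparison is valid for every $\mu$.

**Lemma 3.1.** *Let $n\ge4$, $B\ge2L$, $0<\varepsilon\le1$ and $t\ge1$. On an event that depends only on the design and has probability at least $1-e^{-t}$,*

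$$\big|\|f-\bar f_n\|^2-\|f-\bar f_n\|_n^2\big|\le\varepsilon\Big(\widehat A_n+\frac{|H_n\eta|^2}n\Big)+\frac{CB^2(D_n+t)}{\varepsilon^7n},\tag{11}$$

$$\|f-\bar f_n\|^2\le(1+\varepsilon)\Big(\widehat A_n+\frac{|H_n\eta|^2}n\Big)+\frac{CB^2(D_n+t)}{\varepsilon^7n}.\tag{12}$$

*Proof.* Let $F'=F_N+\operatorname{span}\{f\}$. Passing from $F_N$ to $F'$ increases the leverages by nonnegative amounts whose sum is at most $1$. Hence $D_n(F')\le D_n+2$.

The function $\chi(x,y)=(T_B(f(x)+y)-f(x))^2$ is a truncated square of scale $B/2$. For $u=\widehat f_n-f\in F'$ we have $\chi_u=(f-\bar f_n)^2\le u^2$. By Pythagoras' theorem, $\|u\|_n^2=\widehat A_n+|H_n\eta|^2/n$. Both inequalities now follow from Lemma 2.4. ∎

Integrating the tail in (12), and using (2) and $E|H_n\eta|^2=\sigma^2N$, we obtain

$$E\|f-\bar f_n\|^2\le(1+\varepsilon)\Big(A_N+\sigma^2\frac Nn\Big)+\frac{CB^2(D_n+1)}{\varepsilon^7n}.$$

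This contains (3), since the hypotheses of (3) make the last term $o(n^{-2\beta})$. In contrast with (4), the factor $B^2$ now multiplies $D_n+1$ instead of $N$.

Next we evaluate the error at the design points when the noise is bounded.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and independent of the design, with mean zero, variance $\omega^2$ and $|\xi_i|\le\tau$. For $B\ge2L$ define $U\ge0$ by*

$$U^2=\frac1n\sum_{i=1}^n\big(f(X_i)-T_B(f_n^0(X_i)+(H_n\xi)_i)\big)^2 .$$

*Let $0<\varepsilon\le1$ and $t\ge1$. With probability at least $1-6e^{-t}$,*

$$\Big|U^2-\bar A_n-\omega^2\frac Nn\Big|\le2\varepsilon\bar A_n+\varepsilon\frac Nn+C'\frac{D_n+t^2}n,\qquad|H_n\xi|^2\le(\omega^2+1)N+C't,$$

*where $C'$ depends only on $\varepsilon$, $\tau$ and $L$.*

*Proof.* Put $y_i=f_n^0(X_i)-f(X_i)$ and $\zeta=H_n\xi$. Apply Lemma 2.3 to the functions $\chi(X_i,\cdot)$ of the preceding proof, with $M=B/2\ge L$, and sum over $i$. This gives

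$$\big|nU^2-n\bar A_n-|\zeta|^2\big|\le2|\langle H_n\tilde y,\xi\rangle|+\varepsilon n\bar A_n+C\varepsilon^{-3}L^{-2}\sum_i\zeta_i^4,$$

where $|\tilde y|^2\le n\bar A_n$. Condition on the design. Lemma 2.1(b), applied to linear functions, and Lemma 2.1(c) show that each of the bounds

$$2|\langle H_n\tilde y,\xi\rangle|\le2\tau\sqrt{8tn\bar A_n}\le\varepsilon n\bar A_n+C't,\qquad\big||\zeta|^2-\omega^2N\big|\le\varepsilon N+C't$$

fails with probability at most $2e^{-t}$.

Expanding the fourth power gives $E_\xi\zeta_i^4\le3\tau^4(H_n)_{ii}^2$. The function $\xi\mapsto(\sum_i\zeta_i^4)^{1/4}$ is convex and $1$-Lipschitz. By Lemma 2.1(b), $\sum_i\zeta_i^4\le C\tau^4(S_n+t^2)$ except with probability $e^{-t}$. Finally, Lemma 2.2(b) gives $S_n\le2D_n+8t$ except with probability $e^{-t}$. Combining these estimates proves the lemma. ∎

We can now prove the main result.

**Theorem 3.1.** *Assume that $|f|\le L$, that the errors have finite variance $\sigma^2$, and that*

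$$B_n\ge2L\ \text{ for large }n,\qquad \frac{B_n^2(D_n+1)}{N(n)}\to0 .$$

*Then the estimator* (1) *satisfies*

$$\|f-\bar f_n\|^2=\bar A_n+\sigma^2\frac Nn+o_p\Big(A_N+\frac Nn\Big).$$

*In particular, if $\sigma>0$, then for any $g_N\in F_N$,*

$$\|f-\bar f_n\|^2\le(1+o_p(1))\Big(\|f-g_N\|_\infty^2+\sigma^2\frac Nn\Big).$$

*If $A_N=o(N/n)$, then $(n/N)\|f-\bar f_n\|^2\to\sigma^2$ in probability.*

*Proof.* The assumptions imply $N\to\infty$ and $D_n=o(N)$. Choose $t_n\to\infty$ with $B_n^2t_n+t_n^2=o(N)$, and put $R_n=\widehat A_n+N/n$. Below, $C_\sigma$ denotes constants depending only on $\sigma$.

Fix $0<\varepsilon<1$. Write $\eta_i=\xi_i+\xi_i'$, where

$$\xi_i=\eta_i\mathbf 1\{|\eta_i|\le s\}-E\eta_i\mathbf 1\{|\eta_i|\le s\}\tag{13}$$

and $s$ is so large that $E(\xi_i')^2\le\varepsilon^4$. The standard deviation $\omega$ of $\xi_i$ satisfies $\sigma-\varepsilon^2\le\omega\le\sigma$. By Markov's inequality, with probability at least $1-\varepsilon^2$,

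$$|H_n\xi'|^2\le\varepsilon^2N.\tag{14}$$

Suppose that (14) holds, together with the events of Lemmas 3.1 and 3.2 for $t=t_n$ and $\tau=2s$. For large $n$, Lemma 3.2 and (14) give

$$|U^2-\bar A_n-\sigma^2N/n|\le C_\sigma\varepsilon R_n,\qquad U^2\le C_\sigma R_n,\qquad|H_n\eta|^2\le C_\sigma N .$$

We have $\widehat f_n(X_i)=f_n^0(X_i)+(H_n\eta)_i$, and $T_B$ is $1$-Lipschitz. Hence

$$\big|\|f-\bar f_n\|_n-U\big|\le|H_n\xi'|/\sqrt n\le\varepsilon\sqrt{R_n},$$

so that $\big|\|f-\bar f_n\|_n^2-U^2\big|\le C_\sigma\varepsilon R_n$. The right side of (11) is also at most $C_\sigma\varepsilon R_n$ for large $n$. Therefore

$$\big|\|f-\bar f_n\|^2-\bar A_n-\sigma^2N/n\big|\le C_\sigma\varepsilon R_n\tag{15}$$

with probability at least $1-\varepsilon^2-7e^{-t_n}$. Since $\varepsilon$ is arbitrary, the left side of (15) divided by $R_n$ tends to zero in probability. By (2), $R_n=O_p(A_N+N/n)$, which proves the expansion. The two particular statements follow from it and (2). ∎

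The condition on the leverages is also necessary.

**Theorem 3.2.** *Let $N(n)\to\infty$, let $f=0$, and let the errors be standard normal. If $(n/N)\|\bar f_n\|^2\to1$ in probability for every constant truncation level $B>0$, then $D_n=o(N)$.*

*Proof.* Use (12) with $L=B/2$ and $\varepsilon=1$. Since $D_n\le N$ and $|H_n\eta|^2$ has the chi-square law with $N$ degrees of freedom, the variables $(n/N)\|\bar f_n\|^2$ have bounded second moments. Their expectations therefore tend to $1$.

Given the design, $\widehat f_n(x)$ is normal with mean zero and variance $\ell_n(x)$. Thus, with an independent standard normal variable $Z$,

$$E\|\bar f_n\|^2=E\min(B^2,\ell_n(X)Z^2),\tag{16}$$

and this equals $(1+o(1))N/n$ for every $B$. Fix $\delta>0$. Subtracting the relation for $B^2=\delta/2$ from that for $B^2=\delta$ gives

$$\tfrac\delta2\,P\{|Z|\ge1\}\,P\{\ell_n(X)\ge\delta\}=o(N/n).$$

Since $h_n^2\le\delta h_n+\mathbf 1\{\ell_n\ge\delta\}$, (7) yields $D_{n+1}(F_N)\le\delta N+o(N)$. As $\delta$ is arbitrary, Lemma 2.2(a) completes the proof. ∎

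**Remark 3.1.** For $f=0$, standard normal errors and $B\ge2$, the number $D_n/n$ is the exact order of the second term of the risk, whatever the design:

$$\tfrac14D_{n+1}(F_N)\le(n+1)E\|\bar f_n\|^2-N\le4B^2D_{n+1}(F_N).$$

Both bounds follow from (16) and (7). For the lower one use $\ell_n\ge h_n+h_n^2$ and $\min(4,y)\ge y-y^2/16$. For the upper one use Jensen's inequality and $\min(B^2,\ell_n)\le h_n+4B^2h_n^2$. By (7) and Lemma 2.2(a), $D_{n+1}(F_N)$ and $D_n$ agree up to an absolute factor.

By a *classical system* we mean either the tensor product trigonometric system on $[0,2\pi]^d$, in any order, or the tensor product Legendre system on $[-1,1]^d$. In the latter case each multi-index must come after all coordinatewise smaller ones, as in the ordering by total degree.

**Corollary 3.1.** *Let $(e_k)$ be a classical system, let $X$ have any density $\varrho$ that is positive almost everywhere, and let $B\ge2L$ be constant. If $N\to\infty$ and $N/n\to0$, then all conclusions of Theorem 3.1 hold.*

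*Proof.* In the trigonometric case let $\nu$ be the normalized Lebesgue measure. In the Legendre case let $\nu$ be the product of arcsine laws, and note that $F_N$ is also spanned by the corresponding products of Chebyshev polynomials. In both cases $F_N$ has an $L^2(\nu)$-orthonormal basis bounded by $2^{d/2}$, and $w=d\mu/d\nu$ is positive almost everywhere. Lemma 2.5 with $K=2^dN$ and dominated convergence give $D_n=o(N)$. ∎

The condition $N/n\to0$ cannot be weakened, by Theorem 3.2 and the Cauchy–Schwarz bound $D_n\ge N^2/n$.

**Remark 3.2.** Suppose in addition that $\int w^{-p}d\nu<\infty$ for some $p\in(0,1]$. Then Lemma 2.5 gives $D_n=O(N(N/n)^p)$. For $N\asymp n^\gamma$ with $0<\gamma<1$, one may therefore take $B_n=\ln n$ in Theorem 3.1 and in Theorem 4.1(b) below, so $L$ need not be known.

## 4. Strong asymptotics of the generalization error

In this section we assume that

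$$N(n)\asymp n^\gamma\ \text{ for some }0<\gamma<1,\qquad E\eta_1^2\ln(1+|\eta_1|)<\infty.\tag{17}$$

The only step in the proof of Theorem 3.1 that lacks an exponential bound is (14). The following lemma replaces it.

**Lemma 4.1.** *Under* (17), *for every design distribution,*

$$\limsup_{n\to\infty}|H_n\eta|^2/N(n)\le\sigma^2\qquad a.s.$$

*Proof.* Consider a block $m<n\le2m$, where $m=2^k$, and use the decomposition (13) with $s=m^{\gamma/4}$. By Lemma 2.1(b), applied conditionally on the design,

$$|H_n\xi|\le\sigma\sqrt N+8s\sqrt{\ln n}=(\sigma+o(1))\sqrt N$$

except with probability $n^{-2}$. In view of the Borel–Cantelli lemma, it remains to show that $|H_n\xi'|^2=o(N)$ almost surely.

Put $v_k=E\eta_1^2\mathbf 1\{|\eta_1|>2^{k\gamma/4}\}$. This bounds the variance of $\xi_i'$, and $\sum_kv_k<\infty$ by (17). Let $N_k^*$ be the largest value of $N(n)$ in the block. Construct $\ell_m$ and $z$ from the space $F_{N_k^*}$ and the points $X_1,\dots,X_m$, and let $I=\{i\le2m:\ell_m(X_i)\le1\}$.

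The norm $|H_n\xi'|$ is the supremum of $\sum_{i\le n}\xi_i'u(X_i)$ over $u\in F_{N(n)}$ with $\sum_{i\le n}u(X_i)^2\le1$. By (6) and the Cauchy–Schwarz inequality,

$$|H_n\xi'|\le\Big|\sum_{i\in I,\ i\le n}\xi_i'z(X_i)\Big|+\Big(\sum_{i\notin I,\ i\le2m}(\xi_i')^2\Big)^{1/2}.$$

Given the design, the first sum is a martingale in $n$. Doob's inequality gives

$$E\max_{m<n\le2m}|H_n\xi'|^2\le8v_k\,E\sum_{i\le2m}\min(1,\ell_m(X_i))\le24v_kN_k^* .$$

In the last step, the terms with $i\le m$ are leverages and total at most $N_k^*$. The remaining terms have total expectation at most $2mEh_m(X)\le2N_k^*$, by (7).

It follows that $\sum_k\max_{m<n\le2m}|H_n\xi'|^2/N_k^*$ is finite almost surely. Since $N_k^*/N(n)$ is bounded uniformly over the blocks, the assertion follows. ∎

**Theorem 4.1.** *Assume* (17), *let $|f|\le L$ and $B_n\ge2L$ for large $n$, and let $g_N\in F_N$.*

(a) *For every design distribution,*

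$$\|f-\bar f_n\|^2=O\Big(\|f-g_N\|_\infty^2+(\sigma^2+B_n^2)\frac Nn\Big)\qquad a.s.$$

(b) *If $B_n^2(D_n+\ln n)=o(N)$, then*

$$\|f-\bar f_n\|^2=\bar A_n+\sigma^2\frac Nn+o\Big(\|f-g_N\|_\infty^2+\frac Nn\Big)\qquad a.s.$$

*Proof.* Take $t_n=2\ln n$, so that $t_n^2=o(N)$. For fixed $\varepsilon$ and $\tau$, the events of Lemmas 3.1 and 3.2 almost surely occur for all large $n$. Part (a) follows from (12), (2), Lemma 4.1 and $D_n\le N$.

For (b), repeat the proof of Theorem 3.1 with this $t_n$. The variables $\xi_i'$ used there are i.i.d., centered, and satisfy the moment condition in (17). Their variance is at most $\varepsilon^4<\varepsilon^2$. By Lemma 4.1 applied to them, (14) almost surely holds for all large $n$, and hence so does (15). Let $\varepsilon\to0$ along a sequence and use (2). ∎

**Corollary 4.1.** *Let $(e_k)$ be a classical system and let $B\ge2L$ be constant. Assume* (17) *and $\|f-g_N\|_\infty=O(N^{-\alpha})$, where $\alpha>0$.*

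(a) *If $\gamma=1/(1+2\alpha)$, then for every density $\varrho$,*

$$\|f-\bar f_n\|^2=O(n^{-2\alpha/(1+2\alpha)})\qquad a.s.$$

(b) *If $1/(1+2\alpha)<\gamma<1$ and $\varrho>0$ almost everywhere, then*

$$\lim_{n\to\infty}\frac n{N(n)}\|f-\bar f_n\|^2=\sigma^2\qquad a.s.$$

*Proof.* Part (a) is immediate from Theorem 4.1(a). In (b), $\|f-g_N\|_\infty^2=o(N/n)$, and $D_n=o(N)$ by the proof of Corollary 3.1. Apply Theorem 4.1(b) and (2). ∎

The rate in (a) is Stone's optimal rate [17], attained here almost surely and without a logarithmic factor. Corollary 3.1 of [13] gives, in probability, an exponent less than half as large.

## 5. Conclusions

The truncated least squares estimator obeys the same first-order bias–variance formula under a random design as under a fixed one, precisely when the expected sum of squared leverages is $o(N)$. This condition allows the Gram matrix to be badly conditioned and allows $o(N)$ observations to have leverage close to one. For the classical systems it covers all almost everywhere positive densities and the whole range $N=o(n)$.

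The results have some limitations. The bias term $\bar A_n$ depends on the realized design, and we do not assert that it is equivalent to $A_N$. The power $\varepsilon^{-7}$ in Lemma 3.1 has not been optimized. The logarithmic moment in (17) is used only for the almost sure statements, and we have not shown it to be necessary. For noiseless data that satisfy the stability condition of [6], the remainder obtained there can be smaller than ours.
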